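# The Critical Coupling of the Smoothing Parameters in the Half-Quadratic Algorithm for ℓ_p-ℓ_q Problems with Impulse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The half-quadratic algorithm of Chan and Liang smooths the two terms of an $\ell_p$-$\ell_q$ problem with parameters $\beta$ and $\gamma$, and sends both to zero by continuation. We ask how the two must be coupled, for $0<p,q\le1$, in order to recover sparse signals of all amplitudes from data with impulse noise. We assume that the regularization parameter is fixed, that $\beta$ and $\gamma$ are reduced by bounded factors, and that each inner loop is run to a small gradient. We prove that a coupling $\gamma=\beta^\nu$ with $\nu(1-q)\ne1-p$ fails on a single impulse of suitable amplitude. This holds for every surjective measurement operator under the usual kernel condition, and covers total variation deblurring. Conversely, for orthogonal sparsifying transforms and incoherent tight frames, the coupling $\nu(1-q)=1-p$ with a suitable regularization parameter recovers every sufficiently sparse signal from every sufficiently sparse corruption. When $p\ne q$, the global minimizer of the model does not have this property. For Hadamard matrices, our sparsity range and our range of regularization parameters are sharp up to constants.

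**Key words.** $\ell_p$ regularization, Half-quadratic, Continuation, Impulse noise, Compressive sensing, Lower bound

## 1 Introduction

This paper concerns the minimization problem

$$\min_{\mathbf u}\Big\{\frac{\lambda}{p}\|\Psi\mathbf u\|_p^p+\frac1q\|A\mathbf u-\mathbf f\|_q^q\Big\},\tag{1}$$

where $0<p,q\le1$, $\lambda>0$ and $A\in\mathbb R^{m\times n}$. The data are $\mathbf f=A\bar{\mathbf u}+\bar{\mathbf e}$, and both $\Psi\bar{\mathbf u}$ and the impulse noise $\bar{\mathbf e}$ are sparse. In image restoration, $\Psi$ is the discrete gradient and $A$ is a blur. In compressive sensing with corrupted samples, $\Psi$ is an orthogonal transform and $A$ is a sampling operator. For $p=q=1$ the problem is convex, and recovery from corrupted samples is well understood, see [1, 11, 15]. The uncertainty principle of Donoho and Stark [7] limits what any method can achieve.

Chan and Liang [3] solve (1) by a half-quadratic algorithm (HQA). They replace $|t|$ by $\sqrt{t^2+\beta}$ in the first term and by $\sqrt{t^2+\gamma}$ in the second. For fixed $\beta,\gamma$ they prove that the objective decreases, and that the iterates converge linearly when $p,q\ge1$. They then send $\beta$ and $\gamma$ to zero, as in graduated non-convexity [2, 4], but leave the relation between the two open. Their experiments use $\gamma=\beta^2$ for $p=q=1$, and $\gamma=\beta$ for two terms with the same exponent.

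Later work [9, 10] accelerates the iteration for fixed smoothing parameters. Other algorithms for non-convex models with two exponents are given in [16]. The guarantees we know for reaching the *true signal* by a non-convex method of this type concern a single penalty. Local superlinear convergence is proved in [6, 13], global convergence of a smoothed $\ell_0$ method in [12], and convergence for weakly convex penalties in [5]. The question of coupling does not arise in these works.

Three couplings look natural. One can equate the smoothing widths ($\gamma=\beta$), the smoothing errors ($\gamma=\beta^{p/q}$), or the curvatures at zero ($\gamma=\beta^{(2-p)/(2-q)}$). We show that all three fail when $p\ne q$. The deciding quantity is

$$\sigma=\frac{\lambda\beta^{(p-1)/2}}{\gamma^{(q-1)/2}},\tag{2}$$

which is, up to a constant, the ratio of the largest slopes of the two smoothed penalties. For the continuation method specified in §2.1, we prove the following.

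- *Necessity.* Suppose that the range of $A$ contains a coordinate vector. If $\gamma=\beta^\nu$ with $\nu(1-q)\neq1-p$, then for every $\lambda$ the HQA fails to remove a single impulse of suitable amplitude.
- *Sufficiency.* Suppose that $\Psi=I$ and that $A$ is an incoherent tight frame. If $\sigma$ stays in an explicit interval, the HQA recovers every sufficiently sparse pair $(\bar{\mathbf u},\bar{\mathbf e})$, whatever the amplitudes.
- *Sharpness.* For a Hadamard matrix, $s_1$ nonzero coefficients and $s_2$ impulses, this interval is $s_2/\sqrt m\lesssim\sigma\lesssim\sqrt m/s_1$. Both ends are sharp up to constants. It is nonempty for $s_1s_2\lesssim m$, and no method works when $s_1s_2\ge2m$.

Thus for $p,q<1$ the critical coupling is $\gamma=\beta^{(1-p)/(1-q)}$. Our sufficiency proof uses an induction over smoothing levels, as in [12], and an entrywise bound on a dual vector off the support, as in [8]. The additional difficulty is that for $p\ne q$ the curvatures of the two penalties differ by an unbounded factor along the critical coupling, so the estimates must not depend on this factor.

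The paper is organized as follows. In §2 we state the algorithm and its basic properties. In §3 we prove the failure and recovery theorems. In §4 we deduce the coupling law and its sharpness, and §5 concludes.

## 2 The Half-Quadratic Approach with Continuation

### 2.1 The Algorithm

As in [3], we assume throughout that $\ker\Psi\cap\ker A=\{\mathbf 0\}$. The smoothed objective is

$$\Phi_{\beta,\gamma}(\mathbf u)=\frac\lambda p\sum_i\big(|\Psi_i\mathbf u|^2+\beta\big)^{p/2}+\frac1q\sum_i\big(|A_i\mathbf u-f_i|^2+\gamma\big)^{q/2}.$$

One HQA step maps $\mathbf u$ to the solution $\mathbf u^+$ of

$$\big(\lambda\Psi^\top D_\beta\Psi+A^\top D_\gamma A\big)\mathbf u^+=A^\top D_\gamma\mathbf f.\tag{3}$$

Here $D_\beta$ and $D_\gamma$ are diagonal, with entries $(|\Psi_i\mathbf u|^2+\beta)^{p/2-1}$ and $(|A_i\mathbf u-f_i|^2+\gamma)^{q/2-1}$.

Fix $0<\theta<1$. A *path* is a pair of non-increasing positive sequences $\beta_l,\gamma_l$, $l\in\mathbb Z$, which tend to $\infty$ as $l\to-\infty$, tend to $0$ as $l\to\infty$, and satisfy

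$$\beta_{l+1}\ge\theta^2\beta_l,\qquad\gamma_{l+1}\ge\theta^2\gamma_l .$$

Paths are two-sided so that one can start above the scale of any data. We put

$$h_1=\lambda\beta^{(p-1)/2},\qquad h_2=\gamma^{(q-1)/2},$$

and write $\sigma_l$ for the value of $\sigma=h_1/h_2$ at level $l$.

**Algorithm 1.** The HQA with continuation:

1. Choose a starting level $l_0$ and an initial guess.
2. For $l=l_0,l_0+1,\dots$, apply (3) with $(\beta,\gamma)=(\beta_l,\gamma_l)$ at least once, and until
$$\|\nabla\Phi_{\beta,\gamma}(\mathbf u)\|_2\le\tau\min\{h_1,h_2\}.\tag{4}$$
Call the result $\mathbf u^l$, and start the next level from it.

To specify $\tau$, let $M=\begin{bmatrix}\Psi\\-A\end{bmatrix}$, which has full column rank. Stewart [14] proved that for every such matrix

$$\chi:=\sup_D\|(M^\top DM)^{-1}M^\top D\|_2<\infty,$$

where $D$ ranges over the positive diagonal matrices. We fix any $0<\tau\le\min\{1/\chi,1/\sqrt n\}$. If $p,q<1$, the right side of (4) tends to infinity. The fixed gradient threshold used in [3] then implies (4) at all late levels.

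Given $\lambda$, we call a path **exact of order $(s_1,s_2)$** if the following holds. Whenever $\Psi\bar{\mathbf u}$ and $\bar{\mathbf e}$ have at most $s_1$ and $s_2$ nonzero entries, Algorithm 1, started from $\mathbf 0$ at any sufficiently early level, gives $\mathbf u^l\to\bar{\mathbf u}$. We always take $s_1,s_2\ge1$.

### 2.2 Properties of One Step

We work with the stacked vector

$$\mathbf x=\mathbf x(\mathbf u):=(\Psi\mathbf u,\ \mathbf f-A\mathbf u).$$

We call such vectors *feasible*, and call their two parts blocks 1 and 2. Let $(\lambda_i,p_i,\varepsilon_i)$ be $(\lambda,p,\sqrt\beta)$ in block 1 and $(1,q,\sqrt\gamma)$ in block 2. Define

$$c_i(t)=\frac{(|t|^2+\varepsilon_i^2)^{1-p_i/2}}{\lambda_i},\qquad a_i=c_i(0),\qquad h_i=\frac{\varepsilon_i}{a_i}.$$

The numbers $\varepsilon_i,a_i,h_i$ depend only on the block of $i$, so we also index them by blocks. This agrees with the definition of $h_1,h_2$ above. Finally, let $r=\min\{p,q\}$ and

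$$\Phi(\mathbf x)=\sum_i\frac{\lambda_i}{p_i}\big(|x_i|^2+\varepsilon_i^2\big)^{p_i/2},\qquad \Omega(\mathbf x)=\sum_i\frac{|x_i|^2}{c_i(x_i)},\qquad\psi_i=\frac{x_i}{c_i(x_i)} .$$

Then $\Phi_{\beta,\gamma}(\mathbf u)=\Phi(\mathbf x)$ and $\nabla\Phi_{\beta,\gamma}(\mathbf u)=M^\top\boldsymbol\psi$. When the level matters, we write $\Phi_l$, $\Omega_l$, $h_i^{(l)}$ and $\varepsilon_i^{(l)}$.

For isotropic total variation, the components of block 1 are vectors in $\mathbb R^2$ and $|x_i|$ is the Euclidean length. The proofs in this section and in §3.1 apply unchanged.

**Lemma 2.1** *The following statements hold.*

*(a) $c_i(t)\ge|t|/h_i$ and $0\le c_i(t)-a_i\le|t|^2/(a_ih_i^2)$. In particular $|\psi_i|\le h_i$, and $c_i(t)\le2a_i$ for $|t|\le\varepsilon_i$.*

*(b) $\frac12\Omega(\mathbf x)\le\Phi(\mathbf x)-\Phi(\mathbf 0)\le\frac1r\Omega(\mathbf x)$, and $\Omega(\mathbf x)\le\Phi(\mathbf x)$.*

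*(c) From one level to the next, $h_i$ does not decrease and $\Phi(\mathbf x)$ does not increase. Moreover, $\varepsilon_i$ is multiplied by at least $\theta$, and $c_i(t)$ by at least $\theta^2$.*

**Proof:** We have $c_i(t)=a_i(1+|t|^2/\varepsilon_i^2)^{1-p_i/2}$, and the exponent lies in $[\frac12,1)$. This gives (a).

For (b), let $\phi(t)=((1+t^2)^{p_i/2}-1)/p_i$ and $\omega(t)=t\phi'(t)$. Both vanish at $0$, and for $t>0$,

$$\frac{\omega'(t)}{\phi'(t)}=2-\frac{(2-p_i)t^2}{1+t^2}\in[p_i,2].$$

Hence $\omega/2\le\phi\le\omega/p_i$. Rescaling and summing gives the first claim. The inequality $\Omega\le\Phi$ holds term by term, and (c) follows from the definitions. $\square$

**Lemma 2.2** *Let $\mathbf x^+=\mathbf x(\mathbf u^+)$ be obtained from $\mathbf x$ by one step. Put $c_i=c_i(x_i)$, $g_i=x_i^+/c_i$ and $\mathcal E=\sum_i|x_i^+|^2/c_i$. Then $M^\top\mathbf g=\mathbf 0$, and every feasible $\mathbf z=\mathbf x(\mathbf v)$ satisfies*

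$$\mathcal E=\langle\mathbf g,\mathbf z\rangle\le\sum_i\frac{|z_i|^2}{c_i},\qquad\|\mathbf u^+-\mathbf v\|_2\le\chi\|\mathbf z\|_2 .\tag{5}$$

*Moreover, $\Phi(\mathbf x^+)\le\Phi(\mathbf x)$, and each inner loop of Algorithm 1 terminates.*

**Proof:** Equation (3) is the optimality condition $M^\top\mathbf g=\mathbf 0$ for minimizing $\sum_i|z_i|^2/c_i$ over feasible $\mathbf z$. Since $\mathbf x^+-\mathbf z=M(\mathbf u^+-\mathbf v)$, the first part of (5) follows. With $D=\operatorname{diag}(1/c_i)$ we also get $\mathbf u^+-\mathbf v=-(M^\top DM)^{-1}M^\top D\mathbf z$, which gives the second part.

By [3, Lemma 3.1], $\mathbf u^+$ minimizes a quadratic majorant of $\Phi_{\beta,\gamma}$ that is tangent at $\mathbf u$. Its Hessian $M^\top DM$ has norm at most $C=\|M\|_2^2/\min_ia_i$. Hence each step lowers $\Phi$ by at least $\|\nabla\Phi_{\beta,\gamma}(\mathbf u)\|_2^2/(2C)$. As $\Phi\ge0$, (4) is reached in finitely many steps. $\square$

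## 3 Convergence Analysis

We first show that a true component can stay locked near zero when $\sigma$ is too small or too large. We then prove convergence to the true signal for intermediate values of $\sigma$.

### 3.1 Failure for Unbalanced Slopes

Put $c_0=r\theta^3/8$. The next lemma compares two explanations of the same data, one in each block.

**Lemma 3.1** *Let $\bar{\mathbf x}$ be a feasible vector which equals $t>0$ on a nonempty set $S$ of scalar components of block $b$, and vanishes elsewhere. Suppose that all iterates, including the initial one, are constant on $S$; this is automatic if $|S|=1$. Let $\mathbf z$ be a feasible vector supported in the other block $b'$, and put $\Gamma=\|\mathbf z\|_1/\|\bar{\mathbf x}\|_1$. Assume that for some $l_0\le l_1\le l_2\le\infty$ with $l_1$ finite,*

*(i) $\Gamma h_{b'}^{(l)}\le c_0h_b^{(l)}$ for $l_1\le l\le l_2$;*

*(ii) $t\le\theta\varepsilon_b^{(l_1)}$;*

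*(iii) either $l_2=\infty$, or $\Phi_{l_2}(\mathbf 0)\le\frac\theta4h_b^{(l_2)}\|\bar{\mathbf x}\|_1$.*

*Then every iterate computed at a level $l\ge l_0$ satisfies $0\le x_j\le\theta\varepsilon_b^{(l)}$ for $j\in S$.*

**Proof:** Consider a step $\mathbf x\mapsto\mathbf x^+$ at level $l$, and let $j\in S$. Applying (5) to $\bar{\mathbf x}$ gives

$$x_j^+=\frac{c_j\,\mathcal E}{\|\bar{\mathbf x}\|_1},\qquad0\le\mathcal E\le\frac{t\|\bar{\mathbf x}\|_1}{c_j}.\tag{6}$$

Thus $0\le x_j^+\le t$. By (ii), this proves the claim for $l\le l_1$.

For $l>l_1$ we use induction over the steps. The induction hypothesis and Lemma 2.1(c) give $|x_j|\le\varepsilon_b^{(l)}$, so $c_j\le2a_j$. By (6), it suffices to show that

$$\mathcal E\le\frac\theta2h_b^{(l)}\|\bar{\mathbf x}\|_1 .\tag{7}$$

We first estimate $\mathbf x^k=\mathbf x(\mathbf u^k)$ for a level $l_1\le k\le l_2$. Write $\mathbf z=\mathbf x(\mathbf v)$. Using $|\psi_i|\le h_i$, (4), (5), $\tau\chi\le1$ and (i), we obtain

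$$\Omega_k(\mathbf x^k)=\langle\boldsymbol\psi,\mathbf z\rangle+\langle M^\top\boldsymbol\psi,\mathbf u^k-\mathbf v\rangle\le2h_{b'}^{(k)}\|\mathbf z\|_1\le\frac{r\theta^3}4h_b^{(k)}\|\bar{\mathbf x}\|_1 .\tag{8}$$

Suppose that $l_1<l\le l_2$. By (5), $\mathcal E\le\Omega_l(\mathbf x)$, and by descent, $\Phi_l(\mathbf x)\le\Phi_l(\mathbf x^{l-1})$. Lemma 2.1(b) and (c) therefore give

$$\mathcal E\le\frac2r\,\Omega_l(\mathbf x^{l-1})\le\frac2{r\theta^2}\,\Omega_{l-1}(\mathbf x^{l-1}).$$

Now (8) and $h_b^{(l-1)}\le h_b^{(l)}$ yield (7).

Suppose that $l>l_2$. Since $\Phi$ increases neither in a step nor in a change of level,

$$\mathcal E\le\Omega_l(\mathbf x)\le\Phi_l(\mathbf x)\le\Phi_{l_2}(\mathbf x^{l_2})\le\Phi_{l_2}(\mathbf 0)+\frac1r\Omega_{l_2}(\mathbf x^{l_2}).$$

By (iii) and (8), (7) holds again. $\square$

Let $\boldsymbol\delta_j$ denote the $j$th coordinate vector.

**Theorem 3.2** *Suppose that $A\mathbf v=\boldsymbol\delta_j$ for some $\mathbf v$. Let $\bar{\mathbf u}=\mathbf 0$ and $\bar{\mathbf e}=t\boldsymbol\delta_j$. Call a level $l$ unbalanced if $\sigma_l\|\Psi\mathbf v\|_1\le c_0$. Then, from any initial guess, $(A\mathbf u^l)_j\to t$ in each of the following cases:*

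*(a) all levels $l\ge l_1$ are unbalanced, $0<t\le\theta\sqrt{\gamma_{l_1}}$, and $l_0\le l_1$;*

*(b) all levels $l\le l_2$ are unbalanced, $t$ is sufficiently large, and $l_0$ is sufficiently early, depending on $t$.*

*Thus the impulse is fitted instead of being removed.*

**Proof:** We apply Lemma 3.1 with $b=2$, $\bar{\mathbf x}=(\mathbf 0,t\boldsymbol\delta_j)$ and $\mathbf z=(t\Psi\mathbf v,\mathbf 0)$. Here $\Gamma=\|\Psi\mathbf v\|_1$, so (i) holds on unbalanced levels. In case (a), take $l_2=\infty$. In case (b), (iii) holds for large $t$, because $\Phi_{l_2}(\mathbf 0)$ does not depend on $t$. We then take $l_1=l_0\le l_2$ so early that (ii) holds. In both cases $|t-(A\mathbf u^l)_j|\le\sqrt{\gamma_l}\to0$. $\square$

Exchanging the blocks gives the opposite failure, in which the signal is discarded as noise.

**Theorem 3.3** *Suppose that $\Psi\mathbf v=\boldsymbol\delta_j$ for a scalar component $j$, and that $\|A\mathbf v\|_1\le c_0\sigma_l$ for all $l\ge l_1$. Let $\bar{\mathbf u}=t\mathbf v$ with $0<t\le\theta\sqrt{\beta_{l_1}}$, and let $\bar{\mathbf e}=\mathbf 0$. Then $(\Psi\mathbf u^l)_j\to0$ from any initial guess and any $l_0\le l_1$.*

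**Proof:** Apply Lemma 3.1 with $b=1$, $\bar{\mathbf x}=(t\boldsymbol\delta_j,\mathbf 0)$, $\mathbf z=(\mathbf 0,tA\mathbf v)$ and $l_2=\infty$. $\square$

**Remarks**

(a) The convex problem $\min\{\sigma\|\Psi\mathbf u\|_1+\|A\mathbf u-\mathbf f\|_1\}$ prefers $t\mathbf v$ to $\mathbf 0$ in Theorem 3.2 precisely when $\sigma\|\Psi\mathbf v\|_1<1$. In this sense $\sigma$ is the effective regularization parameter of the HQA.

(b) Theorems 3.2(a) and 3.3 use (4) only at levels $l\ge l_1$. For $p,q<1$ and large $l_1$, they therefore hold with the fixed gradient threshold of [3].

### 3.2 Convergence for Balanced Slopes

We now let $\Psi=I$. An orthogonal $\Psi$ reduces to this case on replacing $A$ by $A\Psi^\top$. We assume that

$$A\text{ has unit columns},\qquad AA^\top=\frac nm I .\tag{9}$$

After scaling, this holds for any $m$ rows of a Hadamard matrix. It also holds for the real and imaginary parts of $m/2$ distinct non-real Fourier rows, no two of which are conjugate. Define

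$$\mu=\max_{i,j}|A_{ij}|,\qquad\mu'=\max_{i\ne j}|(A^\top A)_{ij}|,\qquad\eta(\sigma)=(\mu\sigma+\mu')\Big(s_1+\frac{s_2}{\sigma^2}\Big).$$

Let $\bar{\mathbf x}=(\bar{\mathbf u},\bar{\mathbf e})$ have support $S$, with at most $s_b$ indices in block $b$. At a given level, set

$$\Lambda=\frac nm a_1+a_2,\qquad H^2=s_1h_1^2+s_2h_2^2,\qquad B=[A\ \ I],\qquad Z=B^\top B-I .$$

Note that $\Lambda\ge a_i$ for every $i$, and that $s_bh_b\le H^2/h_b$.

**Lemma 3.4** *Let $\mathbf x$ be feasible and let $M^\top\mathbf g=\mathbf 0$. Put $w_i=\bar x_i-x_i+a_ig_i$ and $\boldsymbol\xi=Z\mathbf w$. Then*

$$\Lambda\mathbf g=\mathbf w+\boldsymbol\xi,\qquad\sum_ia_ig_i^2=\langle\mathbf g,\mathbf w\rangle.\tag{10}$$

*If the two blocks of $\mathbf w$ satisfy $\|\mathbf w_b\|_1\le R\Lambda H^2/h_b$, then $|\xi_i|\le R\,\eta(\sigma)\Lambda h_i$ for all $i$.*

**Proof:** The condition $M^\top\mathbf g=\mathbf 0$ means that $\mathbf g=B^\top\mathbf y$ for some $\mathbf y$. Since $B\mathbf x=B\bar{\mathbf x}=\mathbf f$, (9) gives

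$$B\mathbf w=(a_1AA^\top+a_2I)\mathbf y=\Lambda\mathbf y .$$

Multiplying by $B^\top$ gives the first identity. The second follows from $\langle\mathbf g,\bar{\mathbf x}-\mathbf x\rangle=0$.

In block 1 we have $|\xi_i|\le\mu'\|\mathbf w_1\|_1+\mu\|\mathbf w_2\|_1$, and in block 2 we have $|\xi_i|\le\mu\|\mathbf w_1\|_1$. The last claim follows because $\eta(\sigma)=\mu H^2/(h_1h_2)+\mu'H^2/h_1^2$. $\square$

Put $K=3/\theta^2$ and $L=100/\theta^4$. Let $\mathcal N_l$ be the set of feasible $\mathbf x$ which satisfy, with the quantities of level $l$,

$$|x_i-\bar x_i|\le K\Lambda h_i\ \ (i\in S),\qquad|x_i|\le\varepsilon_i\ \ (i\notin S),\qquad\sum_{i\notin S}\frac{x_i^2}{a_i}\le L\Lambda H^2 .\tag{11}$$

For $\mathbf x\in\mathcal N_l$, write $c_i=c_i(x_i)$ and $d_i=c_i-a_i\ge0$. Lemma 2.1(a) gives

$$d_i\le a_i\ \ (i\notin S),\qquad\sum_{i\notin S,\ i\text{ in block }b}d_ih_i\le\frac{L\Lambda H^2}{h_b}.\tag{12}$$

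We show first that the inner loop cannot leave $\mathcal N_l$, and then that it ends in $\mathcal N_{l+1}$.

**Lemma 3.5** *Let $\eta(\sigma_l)\le\theta^4/250$ and $\mathbf x\in\mathcal N_l$. Then $\mathbf x^+\in\mathcal N_l$, and $|x_i^+|\le\theta\varepsilon_i$ for $i\notin S$.*

**Proof:** Apply Lemma 3.4 to $\mathbf x^+$ and $g_i=x_i^+/c_i$. Then $w_i=\bar x_i-d_ig_i$, and (10) gives

$$g_i=\frac{\bar x_i+\xi_i}{\Lambda+d_i},\qquad w_i=\frac{\Lambda\bar x_i-d_i\xi_i}{\Lambda+d_i}.\tag{13}$$

Let $X=\max_i|\xi_i|/(\Lambda h_i)$. For $i\in S$, (11) and Lemma 2.1(a) give

$$|\bar x_i|\le h_ic_i+K\Lambda h_i .\tag{14}$$

Since $\Lambda+d_i\ge\max\{\Lambda,c_i\}$, it follows from (13) that

$$|g_i|\le(K+1+X)h_i,\qquad|w_i|\le(K+1+X)\Lambda h_i\qquad(i\in S).\tag{15}$$

For $i\notin S$ we have $|g_i|\le Xh_i$ and $w_i=-d_ig_i$. By (12) and (15), Lemma 3.4 applies with $R=K+1+(1+L)X$. Hence

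$$X\le\eta(\sigma_l)\big(K+1+(1+L)X\big).$$

Since $\eta(\sigma_l)(1+L)\le\frac12$, we obtain $X\le2\eta(\sigma_l)(K+1)\le\theta/2$.

We now check the three conditions in (11) for $\mathbf x^+$. Let $i\in S$ and $\rho=c_i/(\Lambda+d_i)\in(0,1]$. Then $x_i^+=\rho(\bar x_i+\xi_i)$ and $(1-\rho)c_i=\rho(\Lambda-a_i)\le\rho\Lambda$. Using (14) and $K\ge2$,

$$|x_i^+-\bar x_i|\le(1-\rho)|\bar x_i|+\rho|\xi_i|\le\big(2\rho+(1-\rho)K\big)\Lambda h_i\le K\Lambda h_i .$$

For $i\notin S$, we have $|x_i^+|=c_i|g_i|\le2a_iXh_i\le\theta\varepsilon_i$.

Finally, $g_iw_i=-d_ig_i^2\le0$ for $i\notin S$. Hence (10) and (15) give

$$\sum_{i\notin S}\frac{(x_i^+)^2}{a_i}\le4\sum_ia_ig_i^2\le4\sum_{i\in S}|g_iw_i|\le4(K+2)^2\Lambda H^2\le L\Lambda H^2 .\qquad\square$$

**Lemma 3.6** *Let $\eta(\sigma_l)\le\theta^4/250$, and let $\mathbf x\in\mathcal N_l$ satisfy (4). Then*

$$|x_i-\bar x_i|\le3\Lambda h_i\ \ (i\in S),\qquad\sum_{i\notin S}\frac{x_i^2}{a_i}\le72\Lambda H^2 .$$

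**Proof:** Let $\boldsymbol\pi=(M^\top\boldsymbol\psi,\mathbf 0)$, which is supported in block 1, and let $\mathbf g=\boldsymbol\psi-\boldsymbol\pi$. Then $M^\top\mathbf g=\mathbf 0$. By (4) and $\tau\le1/\sqrt n$, we have $\|\boldsymbol\pi\|_1\le h_1$, so $|g_i|\le2h_i$ for all $i$.

Apply Lemma 3.4 to $\mathbf x$ and $\mathbf g$. On $S$ we have $|w_i|\le(K+2)\Lambda h_i$, and off $S$ we have $w_i=-d_i\psi_i-a_i\pi_i$. By (12), we may take $R=K+3+L\le106/\theta^4$. Hence $|\xi_i|\le\Lambda h_i$.

For $i\in S$, (10) now gives

$$|\bar x_i-x_i|=|(\Lambda-a_i)g_i-\xi_i|\le3\Lambda h_i,\qquad|w_i|=|\Lambda g_i-\xi_i|\le3\Lambda h_i .$$

For $i\notin S$, since $0\le d_i\le a_i$,

$$g_iw_i=-d_i\psi_i^2+(d_i-a_i)\psi_i\pi_i+a_i\pi_i^2\le2\Lambda h_1|\pi_i| .$$

Thus $\sum_ia_ig_i^2=\langle\mathbf g,\mathbf w\rangle\le6\Lambda H^2+2\Lambda h_1^2\le8\Lambda H^2$. It follows that

$$\sum_{i\notin S}\frac{x_i^2}{a_i}\le4\sum_ia_i\psi_i^2\le8\sum_ia_i(g_i^2+\pi_i^2)\le72\Lambda H^2 .\qquad\square$$

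**Theorem 3.7** *Let $0<p,q\le1$ and $\Psi=I$, and let $A$ satisfy (9). Suppose that*

$$\eta(\sigma_l)\le\theta^4/250\quad\text{for all }l.\tag{16}$$

*Let $\bar{\mathbf u}$ and $\bar{\mathbf e}$ have at most $s_1$ and $s_2$ nonzero entries. If the initial guess $\mathbf u$ satisfies $(1+\frac nm)\|\mathbf u-\bar{\mathbf u}\|_2^2\le\min\{\beta_{l_0},\gamma_{l_0}\}$, then for all $l\ge l_0$,*

$$\|\mathbf u^l-\bar{\mathbf u}\|_\infty\le3\Big(\frac nm\sqrt{\beta_l}+\sigma_l\sqrt{\gamma_l}\Big).\tag{17}$$

*In particular, the path is exact of order $(s_1,s_2)$.*

**Proof:** The initial vector satisfies $\|\mathbf x-\bar{\mathbf x}\|_2\le\min_i\varepsilon_i$. Since $\varepsilon_i\le\Lambda h_i$ and $\varepsilon_i^2/a_i=a_ih_i^2\le\Lambda H^2$, it lies in $\mathcal N_{l_0}$.

Suppose that level $l$ starts in $\mathcal N_l$. By Lemma 3.5, its result $\mathbf x^l$ lies in $\mathcal N_l$ and satisfies $|x_i^l|\le\theta\varepsilon_i^{(l)}\le\varepsilon_i^{(l+1)}$ off $S$. It also satisfies the bounds of Lemma 3.6. In passing to level $l+1$, the numbers $a_i$ and $\Lambda$ are multiplied by at least $\theta^2$, while $h_i$ and $H$ do not decrease. Since $K=3/\theta^2$ and $L\ge72/\theta^4$, we obtain $\mathbf x^l\in\mathcal N_{l+1}$.

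By induction these bounds hold at every level. They give $\|\mathbf u^l-\bar{\mathbf u}\|_\infty\le3\Lambda h_1$, which is (17). Finally, (16) implies $\sigma_l\le1/\mu$, so the right side of (17) tends to zero. $\square$

## 4 The Coupling Law and Its Sharpness

### 4.1 Power-Law Couplings

**Theorem 4.1** *Let $0<p,q\le1$, and consider a path with $\gamma_l=\beta_l^\nu$, $\nu>0$.*

*(a) Suppose that the range of $A$ contains a coordinate vector. If $\nu(1-q)\ne1-p$, then there is no $\lambda>0$ for which the path is exact of order $(1,1)$.*

*(b) Suppose that $\Psi=I$, that $A$ satisfies (9), and that*

$$\mu\sqrt{s_1s_2}+\mu's_1\le\theta^4/500 .\tag{18}$$

*Then the path is exact of order $(s_1,s_2)$ for some $\lambda$ if and only if $\nu(1-q)=1-p$. In that case $\lambda=\sqrt{s_2/s_1}$ works.*

**Proof:** By (2), $\sigma_l=\lambda\beta_l^{\Delta/2}$ with $\Delta=\nu(1-q)-(1-p)$. If $\Delta>0$, then $\sigma_l\to0$ as $l\to\infty$, and Theorem 3.2(a) gives failure for small impulses. If $\Delta<0$, then $\sigma_l\to0$ as $l\to-\infty$, and Theorem 3.2(b) gives failure for large impulses. This proves (a). It also proves necessity in (b), because (9) makes $A$ surjective.

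If $\Delta=0$ and $\lambda=\sqrt{s_2/s_1}$, then $\sigma_l=\lambda$ and $\eta(\sigma_l)=2\mu\sqrt{s_1s_2}+2\mu's_1$. Theorem 3.7 therefore applies. $\square$

**Remarks**

(a) For $p=q=1$ every $\nu$ is critical, so the choice $\gamma=\beta^2$ in the TV-$\ell_1$ experiments of [3] is consistent with the theorem. In general that choice is critical only if $p=2q-1$. For all other exponents in $(0,1]$, part (a) applies to total variation with any invertible blur.

(b) In the setting of part (b), a late start does not rescue a non-critical coupling. Small impulses fail by Theorem 3.2(a) when $\Delta>0$, and small coefficients fail by Theorem 3.3 when $\Delta<0$.

(c) For $p\ne q$, the critically coupled HQA recovers signals that exact minimization of (1) does not. In the setting of part (b), take $\bar{\mathbf u}=\mathbf 0$, $\mathbf f=t\boldsymbol\delta_j$ and $A\mathbf v=\boldsymbol\delta_j$. The objective (1) equals $t^q/q$ at $\bar{\mathbf u}$ and $\lambda t^p\|\mathbf v\|_p^p/p$ at $t\mathbf v$. For every $\lambda$, the second value is smaller for some $t$.

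(d) If $\lambda$ may change with the level, any path can be used under the hypotheses of part (b). Take
$$\lambda=\sqrt{s_2/s_1}\;\beta_l^{(1-p)/2}\gamma_l^{(q-1)/2}$$
at level $l$. Then $\sigma_l=\sqrt{s_2/s_1}$, the $h_i$ do not decrease, and the $a_i$ are multiplied by at least $\theta^2$ at each change of level. The proof of Theorem 3.7 applies unchanged. The same ratio of sparsities appears as the weight in the convex theory [1].

### 4.2 Sharpness for Hadamard Matrices

We now show that the bounds on $\sigma$ and on the sparsities cannot be improved, apart from constants depending on $\theta$ and $r$. The examples are the Walsh analogues of the Dirac combs in [7].

**Theorem 4.2** *Let $m=n=2^d$, $\Psi=I$ and $A_{ij}=(-1)^{i\cdot j}/\sqrt m$ for $i,j\in\mathbb F_2^d$. Let $0<p,q\le1$ and $1\le s_1,s_2\le m$.*

*(a) A path is exact of order $(s_1,s_2)$ if*

$$\frac{500}{\theta^4}\,\frac{s_2}{\sqrt m}\le\sigma_l\le\frac{\theta^4}{500}\,\frac{\sqrt m}{s_1}\quad\text{for all }l .$$

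*(b) It is not exact of order $(s_1,s_2)$ if $\sigma_l\le\dfrac{c_0}2\dfrac{s_2}{\sqrt m}$ for all large $l$, or if $\sigma_l\ge\dfrac2{c_0}\dfrac{\sqrt m}{s_1}$ for all large $l$.*

*(c) If $s_1s_2\ge2m$, no method recovers all pairs with these sparsities.*

**Proof:** Here $\mu=1/\sqrt m$ and $\mu'=0$, so $\eta(\sigma)=(s_1\sigma+s_2/\sigma)/\sqrt m$. Theorem 3.7 gives (a).

For (b), let $T$ be a subspace of $\mathbb F_2^d$ and let $\mathbf 1_T$ be its indicator vector. The matrix $A$ is symmetric and orthogonal, and

$$A\mathbf 1_T=\frac{|T|}{\sqrt m}\mathbf 1_{T^\perp},\qquad\|A\mathbf 1_T\|_1=\sqrt m .$$

Suppose that $\mathbf f$ is a multiple of $\mathbf 1_{T^\perp}$ and $\mathbf u$ is a multiple of $\mathbf 1_T$. Then $D_\beta$ is constant on $T$, and $D_\gamma$ is constant on $T^\perp$. Hence $\mathbf 1_T$ is an eigenvector of the matrix in (3), and the right side of (3) is a multiple of $\mathbf 1_T$. Starting from $\mathbf 0$, all iterates are therefore multiples of $\mathbf 1_T$.

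In the first case of (b), choose $T$ with $s_2/2<|T^\perp|\le s_2$. Take

$$\mathbf f=t\mathbf 1_{T^\perp},\qquad\bar{\mathbf x}=(\mathbf 0,\mathbf f),\qquad\mathbf z=(A\mathbf f,\mathbf 0).$$

Then $\Gamma\le2\sqrt m/s_2$, and Lemma 3.1 applies for small $t$ with $b=2$ and $l_2=\infty$. In the second case, choose $T$ with $s_1/2<|T|\le s_1$. Take

$$\mathbf f=tA\mathbf 1_T,\qquad\bar{\mathbf x}=(t\mathbf 1_T,\mathbf 0),\qquad\mathbf z=(\mathbf 0,\mathbf f).$$

Then $\Gamma\le2\sqrt m/s_1$, and the lemma applies in the same way with $b=1$. In both cases the iterates tend to zero on the support of $\bar{\mathbf x}$.

For (c), take $T$ as in the first case. Then $|T|<2m/s_2\le s_1$. The two pairs $(\mathbf 0,\mathbf f)$ and $(A\mathbf f,\mathbf 0)$ obey the sparsity bounds and produce the same data. $\square$

Along a critical power-law coupling we have $\sigma_l=\lambda$. Theorem 4.2 therefore also determines the admissible range of $\lambda$ up to constants.

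## 5 Conclusion

We have studied how the two smoothing parameters of the HQA affect exact recovery under impulse noise when $0<p,q\le1$. For fixed $\lambda$ and surjective $A$, Algorithm 1 with $\gamma=\beta^\nu$ can succeed at all amplitudes only if $\nu(1-q)=1-p$. For orthogonal sparsifying transforms and tight frames satisfying (18), this condition is also sufficient with a suitable $\lambda$. For Hadamard matrices, the HQA then reaches the largest possible sparsities up to a constant factor. For total variation we have proved only necessity, and we have not optimized the constants.
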